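\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{asmtn}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathsf{e}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\gr}{\mathfrak{g}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\sinc}{sinc}
\title{Minimal sample size of large-scale sequential multiple tests controlling false nondiscoveries of small effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When $m$ data streams are observed sequentially, tests based on local false discovery rates stop after a number of observations that stays bounded as $m$ grows. Their control of the false nondiscovery rate (FNR), however, rests on an estimate of the null proportion, and no estimate can tell exact nulls from sufficiently small effects. We determine how many observations are needed to control the false discovery rate (FDR) and the FNR for every vector of Gaussian means, when each accepted effect of size at least $\delta$ counts as an error. A single stream needs order $\delta^{-2}$ observations. Many streams need far fewer, and the number is governed by the true effects near zero. If these have a positive continuous density at zero, the minimal expected sample size is of order $\delta^{-4/3}/\log m$ over a wide range of $\delta$, and we find its exact constant in the subpolynomial part of that range. We also locate the smallest $\delta$ compatible with a bounded sample size. It is of order $(\log m)^{-3/4}$ for normally distributed effects and $m^{-1/4+o(1)}$ for finitely many effect sizes. For effects spread over intervals away from zero it is $\exp\{-(\gr/2+o(1))\log m/\log\log m\}$, where $\gr$ is the value at zero of the Green function of their support. A single data-driven rule, valid for every $m$ and every mean vector, attains all these rates and thresholds.
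\end{abstract}

\noindent\textit{Key words and phrases:} Average sample number, Deconvolution, False nondiscovery rate, Gaussian quadrature, Indifference zone, Stopping rule.

\section{Introduction}

A high-throughput experiment divides thousands of genes, compounds or treatments into those worth following up and those that can be set aside. The false discovery rate (FDR; Benjamini and Hochberg, 1995) measures the contamination of the first list. The false nondiscovery rate (FNR; Genovese and Wasserman, 2002) measures that of the second. With a fixed sample, one controls the FDR and makes the FNR as small as possible (Sun and Cai, 2007; Nie and Wu, 2023). When data arrive sequentially, sampling can continue until both are controlled, and the question becomes how long that takes.

There are two approaches to this question. In the first, the alternatives are specified in advance or separated from the null by an indifference zone (De and Baron, 2012; Song and Fellouris, 2019; Bartroff and Song, 2020; He and Bartroff, 2021; Liu and Song, 2026). Error control is then exact. Each stream must supply its own evidence, so protection against effects of size $\delta$ costs at least order $\delta^{-2}$ observations.

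In the second approach, due to Roy, De and Bhandari (2023), the alternative is learned from the ensemble of streams. Their rule stops when the estimated local false discovery rates (lfdr) indicate that both levels can be met. If the estimates are consistent, the stopping time converges to a constant $n_0$ as the number of streams $m$ grows, and no indifference zone appears. The guarantee is asymptotic and concerns one effect distribution at a time. It cannot hold uniformly, because FNR control needs a \emph{lower} bound on the null proportion, and data provide only upper bounds (Donoho, 1988; Genovese and Wasserman, 2004).

This article asks how much of the saving of the second approach survives under the guarantee of the first. We require exact control for every mean vector, count each accepted effect of size at least $\delta$ as an error, and let $\delta$ decrease with $m$. The main contributions are as follows.

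I. We give a data-driven rule with exact FDR and FNR control. For every fixed effect distribution with an atom at zero, its expected sample size is $O(1)+o(\delta^{-2}/\log m)$.

II. When the nonzero effects have density of order $|\mu|^{\kappa-1}$ near zero, we show that the minimal expected sample size is of order $\delta^{-4/(\kappa+2)}/\log m$ over a wide range of $\delta$. In the subpolynomial part of the range we find the exact constant, with the error levels held fixed.

III. When the nonzero effects are bounded away from zero, we find the threshold for $\delta$ above which the rule stops as early as the lfdr oracle, and the growth of the minimal sample size below it.

IV. Below the thresholds, any rule that stops in bounded time and accepts some hypotheses has worst-case FNR tending to one.

The closest earlier results concern counting nonzero means from a fixed sample (Jin, 2008; Cai and Jin, 2010; Carpentier and Verzelen, 2019). In our units, the minimax separation distances of Carpentier and Verzelen correspond to $\delta^{-2}/\log m$ observations when a positive fraction of the means are nonzero, and to $\delta^{-2}m^{-1/2}$ when almost none are. The first rate is a worst case over effect distributions that change with $\delta$. Our results improve on it at every fixed distribution, typically by a power of $\delta$, and show that the improved rates are optimal. The recent preprint arXiv:2612.13478 obtains near-polynomial rates, with unmatched constants in the exponent, for estimating the null proportion in models where all effects are separated from zero. Here the test must remain valid when that separation fails. The sources of our techniques are credited where they are used.

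Section 2 describes the model and Section 3 the rule. Section 4 gives the sample size results, and Section 5 compares them with existing rules. The proofs are in Appendices A--E.

\section{Model Description}

We observe $m$-vectors $\mathbf X_1,\mathbf X_2,\dots$ whose entries $X_t^i\sim N(\mu_i,1)$ are independent, and test $H_{0i}:\mu_i=0$ for $i\in[m]=\{1,\dots,m\}$. A sequential test $(T,\mathbf D)$ consists of an almost surely finite stopping time $T\ge1$, common to all streams, and a decision $\mathbf D\in\{0,1\}^m$ based on the data up to $T$. Randomization is allowed. Here $D_i=1$ means that $H_{0i}$ is rejected, and $R=\sum_iD_i$. For a \emph{margin} $\delta>0$, put
\[
FDP=\frac{\sum_i D_i\one(\mu_i=0)}{R\vee1},\qquad
FNP=\frac{\sum_i(1-D_i)\one(|\mu_i|\ge\delta)}{(m-R)\vee1}.
\]
Their expectations are the FDR and the FNR. For fixed $\alpha,\beta\in(0,1)$, let
\[
\Delta_\delta(\alpha,\beta)=\{(T,\mathbf D): E_{\bmu}(FDP)\le\alpha
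\text{ and } E_{\bmu}(FNP)\le\beta\text{ for all }\bmu\in\RR^m\}.
\]

The margin cannot be dropped when $\alpha+\beta<1$. If all nonzero effects counted, FNR control at $\bmu=(\epsilon,\dots,\epsilon)$ would give $\PP_{\bmu}(T\le n,R=0)\le\beta$. Letting $\epsilon\downarrow0$ and then $n\uparrow\infty$ gives $\PP_{\mathbf 0}(R=0)\le\beta$, whereas FDR control requires $\PP_{\mathbf 0}(R=0)\ge1-\alpha$.

Efficiency is measured under the two group mixture model, in which the $\mu_i$ are drawn independently from a prior $G$. The quantity of interest is
\[
N(G)=\inf\{E_G(T):(T,\mathbf D)\in\Delta_\delta(\alpha,\beta)\}.
\]
The tests in this infimum may be tailored to $G$, but must be valid for every $\bmu$. Limits are taken as $m\to\infty$, and all asymptotic statements assume the following.

\begin{asmtn}\label{a1}
The prior $G$ is fixed, $\pi_0=G(\{0\})\in(0,1)$, and $q:=1-\alpha/\pi_0>\beta$. The margin $\delta=\delta_m$ tends to zero, and $\delta=m^{-a+o(1)}$ for some $a\in[0,\infty)$.
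\end{asmtn}

The condition $q>\beta$ excludes levels so lax that a coin toss between rejecting everything and accepting everything would suffice.

Write $\pi_1=1-\pi_0$ and $Z_n^i=n^{-1/2}\sum_{t\le n}X_t^i$, and let $\hat F_n$ be the empirical distribution function of $Z_n^1,\dots,Z_n^m$. For a finite signed measure $H$, let $F_{H,n}(z)=\int\Phi(z-\sqrt n\mu)\dd H(\mu)$, with derivative $f_{H,n}$. We write $F(I)$ for the mass that a distribution function $F$ gives to an interval $I$.

Our benchmark $n_0$ is the smallest $n$ for which some bounded interval $I$ satisfies
\begin{equation}\label{n0}
\pi_0\{1-\Phi(I)\}<\alpha\{1-F_{G,n}(I)\},\qquad
F_{G,n}(I)-\pi_0\Phi(I)<\beta F_{G,n}(I).
\end{equation}
It is finite because $F_{G,n}(I)\to\pi_0\Phi(I)$ as $n\to\infty$. Since $f_{G,n}/\phi$ is convex, lfdr acceptance regions are intervals. By the Neyman--Pearson lemma, $n_0$ is therefore the limiting stopping time of the oracle rule of Roy et al.\ (2023), which knows $G$.

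\section{Data-driven rule using confidence bands}

Set
\[
\gamma=\frac{\alpha\wedge\beta}{4m},\qquad
\bar n=\Big\lceil\frac{8}{\delta^2}\log\frac{2m}{\gamma}\Big\rceil,\qquad
\eta=\frac1m+\sqrt{\frac{\log(6m\bar n/\gamma)}{2m}}.
\]
Under Assumption \ref{a1}, $\eta\asymp\sqrt{\log m/m}$. Let $\mathcal C_n$ be the set of priors $H$ with $\|F_{H,n}-\hat F_n\|_\infty<\eta$, and define
\[
p_n^+=\sup_{H\in\mathcal C_n}H(\{0\}),\qquad
p_n^-=\inf_{H\in\mathcal C_n}H((-\delta,\delta)).
\]
If $\mathcal C_n$ is empty, take $p_n^+=1$ and $p_n^-=0$. With $\Phi_n^-(I)=\inf_{|\mu|<\delta}\Phi(I-\sqrt n\mu)$, put
\[
\hat v_n(I)=p_n^+\{1-\Phi(I)\}+2\eta,\qquad
\hat w_n(I)=\hat F_n(I)-p_n^-\Phi_n^-(I)+2\eta .
\]

\paragraph{Algorithm 1 (band rule).}
\begin{enumerate}
\item For $n=1,\dots,\bar n-1$, check whether some interval $I=(z_1,z_2]$ with rational endpoints satisfies
\[
\hat v_n(I)\le(\alpha-2\gamma)\{1-\hat F_n(I)\}\quad\text{and}\quad
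\hat w_n(I)\le(\beta-2\gamma)\hat F_n(I).
\]
\item Stop at the first such $n$. Take the first such $I$ in a fixed enumeration, and reject $H_{0i}$ if and only if $Z_n^i\notin I$.
\item If there is no such $n$, stop at $\bar n$ and reject $H_{0i}$ if and only if $|Z_{\bar n}^i|\ge\sqrt{\bar n}\,\delta/2$.
\end{enumerate}
Denote this test by $(\hat T,\hat{\mathbf D})$. Its only inputs besides the data are $\alpha$, $\beta$ and $\delta$.

\paragraph{Discussion:}
Step 1 is condition \eqref{n0} with confidence bounds in place of $\pi_0$. Each bound is a linear program over priors. Optimizing over such a band is the method of Brennan, Korlakai Vinayak and Jamieson (2020) and Ignatiadis and Wager (2022).

\begin{theorem}\label{t1}
For every $m\ge1$, $\delta>0$ and $\bmu\in\RR^m$, the band rule satisfies
\[
\PP_{\bmu}(FDP\le\alpha-2\gamma,\ FNP\le\beta-2\gamma)\ge1-2\gamma.
\]
In particular, $(\hat T,\hat{\mathbf D})\in\Delta_\delta(\alpha,\beta)$.
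\end{theorem}

The proof is in Appendix A.

\section{Minimal sample size under the two group mixture model}

\subsection{General effect distributions}

\begin{theorem}\label{t2}
\begin{enumerate}
\item[(a)] For every $G$ there is $c>0$ such that, for large $m$,
\[
\frac{c}{\delta^2\sqrt m}\le N(G)\le E_G(\hat T)\le O(1)+o\Big(\frac1{\delta^2\log m}\Big).
\]
\item[(b)] If $G(0<|\mu|\le h)=O(h^\kappa)$ as $h\downarrow0$ for some $\kappa>0$, then
\[
E_G(\hat T)=O\big(\delta^{-4/(\kappa+2)}+\delta^{-2}\sqrt{\log m/m}\big).
\]
\item[(c)] If $G$ has finite support, then $E_G(\hat T)=O(1+\delta^{-2}\sqrt{\log m/m})$. If moreover $\delta^4m/\log m\to\infty$, then $E_G(\hat T)\le n_0+o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B.

\subsection{Effects accumulating at zero}

\begin{asmtn}\label{a2}
On a punctured neighborhood of zero, $G$ has a density $g$ with $g(\mu)/|\mu|^{\kappa-1}\to g_0\in(0,\infty)$ as $\mu\to0$, for some $\kappa>0$.
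\end{asmtn}

The usual spike-and-slab priors have $\kappa=1$. Put $d=\kappa+2$ and
\begin{equation}\label{tm}
c_d=\frac{2\cdot4^d\,\Gamma(d/2+1)^2}{d},\qquad
t_m=\frac1{\log m}\Big(\frac{c_d\,g_0}{\pi_0\delta^2}\Big)^{2/d}.
\end{equation}
When $t_m$ grows no faster than $\log m$, our lower bound also uses the condition
\begin{equation}\label{tail}
G(\mathrm d\mu)\ge c|\mu|^{\kappa-1}e^{-\mu^2/c}\dd\mu\quad\text{on }\RR,\text{ for some }c>0.
\end{equation}
Normal, Laplace and Student slabs satisfy it. The next theorem is the main result of the article.

\begin{theorem}\label{t3}
Suppose Assumption \ref{a2} holds.
\begin{enumerate}
\item[(a)] If $t_m=O(1)$, then $E_G(\hat T)=O(1)$. If $t_m\to0$, then $E_G(\hat T)\le n_0+o(1)$.
\item[(b)] Let $a=0$. Suppose that $t_m/\log m\to\infty$, or that $t_m\to\infty$ and \eqref{tail} holds. Then
\begin{equation}\label{main}
\frac{N(G)}{t_m}\to\frac{d}{d+2}\big(q^{1+2/d}\beta^{-2/d}-\beta\big),
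\qquad \frac{E_G(\hat T)}{t_m}\to\beta^{-2/d}.
\end{equation}
Moreover, every sequence of tests with
\begin{equation}\label{exc}
\sup_{\bmu}\PP_{\bmu}(FDP>\alpha\text{ or }FNP>\beta)\to0
\end{equation}
satisfies $\PP_G(T>xt_m)\to1$ for each $x<\beta^{-2/d}$. Thus the band rule is first-order optimal among such tests.
\item[(c)] If $0<a<d/(4\kappa)$, then $N(G)\asymp E_G(\hat T)\asymp t_m$.
\item[(d)] If $a\ge d/(4\kappa)$, then $N(G)$ and $E_G(\hat T)$ are both $m^{2a-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. For $\kappa=1$ we have $c_3=24\pi$, and part (b) reads
\[
E_G(\hat T)\sim\Big(\frac{24\pi g_0}{\pi_0\beta}\Big)^{2/3}\frac{\delta^{-4/3}}{\log m}.
\]

\paragraph{Discussion 1:}
The exponent has a simple explanation. At time $n$, the $z$-scores reveal the characteristic function of $G$ up to frequency about $\Omega=\sqrt{n\log m}$. Moving the nulls to $\pm\delta$ adds $\pi_0\delta^2$ to the second moment near the origin. This can be concealed by rearranging the true effects within distance about $1/\Omega$ of zero, which carry a second moment of order $g_0\Omega^{-d}$. Sampling must continue until they no longer provide enough cover.

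\paragraph{Discussion 2:}
The limits in \eqref{main} differ because the FDR and FNR are expectations. The test that attains the first limit sometimes rejects everything, as in the fixed-sample optimum of Nie and Wu (2023). Otherwise it checks its accepted list for a random length of time. We use it only to show that the constant is exact.

\subsection{Effects separated from zero}

\begin{asmtn}\label{a3}
The nonzero part of $G$ is supported on a finite union $\mathcal S$ of nondegenerate compact intervals with $0\notin\mathcal S$. It dominates a positive multiple of Lebesgue measure on $\mathcal S$.
\end{asmtn}

Let $\gr>0$ be the value at zero of the Green function of $\mathbb C\setminus\mathcal S$ with pole at infinity. For example, if $\mathcal S=[s_1,s_2]$ with $s_1>0$, then $\gr=\log\{(\sqrt{s_2}+\sqrt{s_1})/(\sqrt{s_2}-\sqrt{s_1})\}$.

\begin{theorem}\label{t4}
Suppose Assumption \ref{a3} holds. In (a) and (b), suppose also that
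\[
\frac{2\log(1/\delta)\log\log m}{\gr\log m}\to\Lambda\in[0,\infty).
\]
\begin{enumerate}
\item[(a)] If $\Lambda<1$, then $E_G(\hat T)\le n_0+o(1)$.
\item[(b)] If $\Lambda>1$, then $N(G)$ and $E_G(\hat T)$ are both $(\log m)^{1-1/\Lambda+o(1)}$.
\item[(c)] If $0<a<1/4$, then $N(G)\asymp E_G(\hat T)\asymp\log m$.
\item[(d)] If $a\ge1/4$, then $N(G)$ and $E_G(\hat T)$ are both $m^{2a-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. The band rule is not told that the effects are separated from zero.

\section{Comparison with existing rules}

The table summarizes Section 4. Its second column gives the smallest margin compatible with a bounded expected sample size.

\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Nonzero effects & Threshold for $\delta$ & Order of $N(G)$ at $\delta=m^{-a}$\\
\hline
Normal slab & $(\log m)^{-3/4}$ & $\delta^{-4/3}/\log m$, \ $0<a<3/4$\\
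Assumption \ref{a3} & $\exp\{-(\frac{\gr}{2}+o(1))\frac{\log m}{\log\log m}\}$ & $\log m$, \ $0<a<1/4$\\
Finitely many values & $m^{-1/4+o(1)}$ & $1$, \ $0<a<1/4$\\
\hline
\end{tabular}
\end{center}

Rules built from separate tests of $\mu_i=0$ against $|\mu_i|\ge\delta$ need at least order $\delta^{-2}$ observations in every row. Above the thresholds, the band rule is asymptotically as fast as the lfdr oracle. Below them, that speed leaves no protection against false nondiscoveries.

\begin{corollary}\label{c1}
Suppose that $\delta=o(m^{-1/4})$, or that the conditions of Theorem \ref{t3}(b), \ref{t3}(c), \ref{t4}(b) or \ref{t4}(c) hold. If $T$ is bounded in $\PP_G$-probability and $\PP_G(R<m)\to1$, then $\sup_{\bmu}E_{\bmu}(FNP)\to1$.
\end{corollary}

\begin{proof}
In each case, the priors constructed in Appendices B--D satisfy the conditions of Lemma \ref{l3} with $n\to\infty$, $\zeta\to0$ and $u$ as close to one as desired. Apply \eqref{hide}.
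\end{proof}

The data-driven rule of Roy et al.\ (2023) is of this kind whenever their assumptions hold. Its stopping time tends to $n_0$. It rejects everything only if the average estimated lfdr, which tends to $\pi_0$, is at most $\alpha$. The corollary does not contradict their Theorem 3, which concerns a fixed prior. It shows how large the missed effects can be under nearby priors.

Our results use independent Gaussian streams with known variance. For polynomially small margins we have not found exact constants, and the bounds in Theorem \ref{t2}(a) and (c) differ by a factor $\sqrt{\log m}$. Only Theorem \ref{t1} is a finite-sample statement, and we report no numerical study.

\appendix

\section{Proof of Theorem 1}

Fix $\bmu$, $n$ and $J\subseteq[m]$. The function $m^{-1}\sum_{i\in J}\Phi(z-\sqrt n\mu_i)$ is continuous and nondecreasing. Apply Hoeffding's inequality at points where it equals $j/m$, $0<j<|J|$, and use monotonicity between them. This gives
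\begin{equation}\label{band}
\PP_{\bmu}\Big(\sup_z\Big|\frac1m\sum_{i\in J}\{\one(Z_n^i\le z)-\Phi(z-\sqrt n\mu_i)\}\Big|\ge\eta\Big)
\le2me^{-2m(\eta-1/m)^2}=\frac{\gamma}{3\bar n}.
\end{equation}
Let $J_0=\{i:\mu_i=0\}$ and $J_\delta=\{i:|\mu_i|<\delta\}$. Let $\mathcal A$ be the event that the supremum in \eqref{band} is less than $\eta$ for all $n\le\bar n$ and $J\in\{[m],J_0,J_\delta\}$, and that $|Z^i_{\bar n}/\sqrt{\bar n}-\mu_i|<\delta/2$ for all $i$. Then $\PP_{\bmu}(\mathcal A^c)\le\gamma+2me^{-\bar n\delta^2/8}\le2\gamma$.

On $\mathcal A$, the empirical distribution of $\mu_1,\dots,\mu_m$ belongs to every $\mathcal C_n$. Hence
\begin{equation}\label{cover}
p_n^+\ge|J_0|/m,\qquad p_n^-\le|J_\delta|/m\qquad(n\le\bar n).
\end{equation}
Let $V$ and $W$ be the numbers of false rejections and false acceptances made by accepting exactly when $Z_n^i\in I$. On $\mathcal A$, for all $I$ and $n\le\bar n$,
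\begin{equation}\label{VW}
\frac Vm\le\frac{|J_0|}m\{1-\Phi(I)\}+2\eta,\qquad
\frac Wm\le\hat F_n(I)-\frac{|J_\delta|}m\Phi_n^-(I)+2\eta.
\end{equation}
By \eqref{cover}, these bounds are at most $\hat v_n(I)$ and $\hat w_n(I)$. So on $\mathcal A$, a decision in Step 2 has $FDP\le\alpha-2\gamma$ and $FNP\le\beta-2\gamma$, and a decision in Step 3 makes no errors. \qed

\section{Proof of Theorem 2}

We first state three lemmas, which are proved in Appendix E and used in all remaining proofs. Constants $c,C$ do not depend on $m$ or $n$, and all $o(1)$ terms are nonrandom. Let $\mathcal E_n=\{\|\hat F_n-F_{G,n}\|_\infty<\eta\}$. The argument for \eqref{band} gives $\PP_G(\mathcal E_n^c)\le\gamma/(3\bar n)$.

A \emph{kernel of type} $\Omega$ is an entire function $K$ of exponential type at most $\Omega$ such that $K\ge0$ on $\RR$, $K(0)=1$ and $\int(1+\mu^2)K\dd\mu<\infty$.

\begin{lemma}\label{l1}
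On $\mathcal E_n$ we have $\pi_0\le p_n^+\le\pi_0+o(1)$, uniformly in $n$. Also $Mp_n^-\ge\pi_0-B-S$ on $\mathcal E_n$ for every kernel $K$ of type $\Omega$, where
\[
M=\sup_{|\mu|\le\delta}K,\qquad B=\frac1{\delta^2}\int\mu^2K\dd G,\qquad
S=2\eta\,\Omega\,e^{\Omega^2/(2n)}\int\Big(1+\frac{\mu^2}{\delta^2}\Big)K\dd\mu .
\]
\end{lemma}

\begin{lemma}\label{l2}
(i) If $p_{n_0}^-\ge\pi_0-o(1)$ on $\mathcal E_{n_0}$, then $E_G(\hat T)\le n_0+o(1)$.

(ii) For each $u\in(0,\beta)$ there is a constant $n_1$ with the following property. If $n=n_m\ge n_1$, $n\delta^2\to0$ and $p_n^-\ge(1-u)\pi_0-o(1)$ on $\mathcal E_n$, then $E_G(\hat T)\le n+o(1)$.
\end{lemma}

Write $\hel^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Let $\pt_x$ be the unit mass at $x$, and $\pt_{\pm x}=(\pt_x+\pt_{-x})/2$.

\begin{lemma}\label{l3}
Let $u\in(0,1]$ and let $n=n_m$ satisfy $n\delta^2\to0$. Let $H=H_m$ be priors with
\begin{gather*}
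H(\{\delta\})\wedge H(\{-\delta\})\ge u\pi_0/2-o(1),\\
H(\{0\})\le(1-u)\pi_0+o(1),\qquad H(0<|\mu|<\delta)=o(1).
\end{gather*}
Put $\zeta=\sqrt m\,\hel(f_{H,n},f_{G,n})$. Then every sequence of tests satisfies
\begin{equation}\label{hide}
E_H(FNP)\ge u\{\PP_G(T\le n,R<m)-\zeta\}-o(1).
\end{equation}
Tests in $\Delta_\delta(\alpha,\beta)$ satisfy $\PP_G(T>n)\ge q-\beta/u-\zeta-o(1)$. If $u>\beta$ and $\zeta\to0$, tests with property \eqref{exc} satisfy $\PP_G(T>n)\to1$.
\end{lemma}

\paragraph{Lower bound.}
Suppose $H=G+\sigma$ is a prior and $\sigma$ has compact support. Since $f_{G,n}\ge\pi_0\phi$,
\begin{equation}\label{chi}
\hel^2(f_{H,n},f_{G,n})\le\int\frac{f_{\sigma,n}^2}{\pi_0\phi}
=\frac1{\pi_0}\iint e^{n\mu\mu'}\dd\sigma\dd\sigma
=\frac1{\pi_0}\sum_{j\ge0}\frac{n^j}{j!}\Big(\int\mu^j\dd\sigma\Big)^2.
\end{equation}
Take $\sigma=\pi_0(\pt_{\pm\delta}-\pt_0)$. The right side equals $\pi_0\{\cosh(n\delta^2)-1\}$, so $\zeta\le\sqrt m\,n\delta^2$ when $n\delta^2\le1$. Let $\epsilon=(q-\beta)/2$ and $n=\lfloor\epsilon\delta^{-2}m^{-1/2}\rfloor$. Lemma \ref{l3} with $u=1$ gives $\PP_G(T\ge n+1)\ge\epsilon-o(1)$, a bound that is trivial when $n=0$. This proves the lower bound in (a).

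\paragraph{Upper bounds.}
For $d>2$, let $J_{d/2}$ be the Bessel function and put
\[
L_d(x)=\{\Gamma(d/2+1)(4/x)^{d/2}J_{d/2}(x/2)\}^2.
\]
This is a classical extremal function for the weight $|x|^{d-1}$; see Holt and Vaaler (1996). It is an even kernel of type 1 with $L_d\le1$ and $L_d(x)\le C(1+|x|)^{-d-1}$. The identity $\int_0^\infty J_\nu(y)^2y^{-1}\dd y=1/(2\nu)$ (Watson, 1944) gives
\begin{equation}\label{bessel}
\int_\RR|x|^{d-1}L_d(x)\dd x=c_d.
\end{equation}
For $K(\mu)=L_d(\Omega\mu)$ we have
\begin{equation}\label{S}
M=1,\qquad S\le C\eta\,e^{\Omega^2/(2n)}\{1+(\Omega\delta)^{-2}\}.
\end{equation}
Below we apply Lemma \ref{l1} and then Lemma \ref{l2}(ii) with $u=\beta/2$. In each case $n\delta^2\to0$.

(a) Take $d=3$, $\Omega=\epsilon/\delta$ and $n=n_1\vee\lceil2\Omega^2/\log m\rceil$, with $\epsilon>0$ fixed. Then $B\to0$ by bounded convergence, and $S=O(\eta m^{1/4})\to0$. Hence $E_G(\hat T)\le n+o(1)$, and $\epsilon$ is arbitrary.

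(b) Take $d=\kappa+2$ and $\Omega=\sqrt n$. Summing over dyadic shells gives
\[
B\le C(\Omega\delta)^{-2}\int_{\mu\ne0}(1+\Omega|\mu|)^{-\kappa-1}\dd G\le C\delta^{-2}n^{-d/2}.
\]
Also $S\le C\eta\{1+(n\delta^2)^{-1}\}$. Thus $B+S\le u\pi_0$ when $n$ is a large multiple of $\delta^{-4/d}+\eta\delta^{-2}$.

(c) Let $s_1,\dots,s_j$ be the nonzero atoms of $G$. With $\sinc x=x^{-1}\sin x$, take
\[
K(\mu)=\sinc^{2j+4}(\sqrt n\mu)\prod_{i\le j}(1-\mu/s_i)^2 .
\]
Then $\Omega=(2j+4)\sqrt n$, $M\to1$, $B=0$ and $S\le C\eta\{1+(n\delta^2)^{-1}\}$. Take $n$ to be a large multiple of $1+\eta\delta^{-2}$. If $\eta\delta^{-2}\to0$, take $n=n_0$ and use Lemma \ref{l2}(i). \qed

\section{Proof of Theorem 3}

Part (d) follows from Theorem \ref{t2}(a) and (b), because $4a/d\le2a-1/2$ in that range. From now on let $a<d/(4\kappa)$, and put
\[
\rho=1-4\kappa a/d>0,\qquad \Omega_*^2=t_m\log m.
\]
Then $c_dg_0\Omega_*^{-d}=\pi_0\delta^2$, $\Omega_*\to\infty$ and $t_m\delta^2\to0$.

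\paragraph{Step 1: the band rule.}
Take $K(\mu)=L_d(\Omega\mu)$ with $\Omega\to\infty$. The complement of any fixed neighborhood of zero contributes $O(\Omega^{-d-1})$ to $\int\mu^2K\dd G$. Assumption \ref{a2} and \eqref{bessel} therefore give
\begin{equation}\label{B}
B\le(1+o(1))\,\pi_0(\Omega_*/\Omega)^d.
\end{equation}
Let $0<x'<x$, $n\ge xt_m$ and $\Omega^2=\rho x'\Omega_*^2$. Since $(\Omega\delta)^{-2}=m^{(1-\rho)/2+o(1)}$, \eqref{S} gives $S\le m^{-\rho(1-x'/x)/2+o(1)}\to0$. Letting $x'\uparrow x$ in Lemma \ref{l1}, we obtain
\begin{equation}\label{up}
p_n^-\ge\pi_0\{1-(\rho x)^{-d/2}\}-o(1)\quad\text{on }\mathcal E_n,\text{ for }n\ge xt_m.
\end{equation}
By Lemma \ref{l2}(ii), $E_G(\hat T)\le xt_m+O(1)$ for every $x>\rho^{-1}\beta^{-2/d}$. This gives the first claim in (a) and the upper bounds on $E_G(\hat T)$ in (b) and (c).

If $t_m\to0$, then $a=0$. Take $n=n_0$ and $\Omega^2=\frac12\log m$. Then $B\to0$ by \eqref{B} and $S\to0$ by \eqref{S}, so Lemma \ref{l2}(i) completes (a).

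\paragraph{Step 2: lower bounds.}
The central construction is the following lemma, proved in Appendix E.

\begin{lemma}\label{l4}
Suppose Assumption \ref{a2} holds. Suppose also that $t_m/\log m\to\infty$, or that $t_m\to\infty$ and \eqref{tail} holds. Let $u\in(0,1)$ and $0<x<u^{-2/d}$. Then there are priors satisfying the conditions of Lemma \ref{l3} with $n=\lfloor xt_m/(1+2a)\rfloor$ and $\zeta\to0$.
\end{lemma}

The lemma applies in both (b) and (c). Letting $u\uparrow(1\vee x)^{-d/2}$ in Lemma \ref{l3} shows that every sequence of tests in $\Delta_\delta(\alpha,\beta)$ satisfies
\[
\liminf\PP_G\{(1+2a)T>xt_m\}\ge q-\beta(1\vee x)^{d/2}\qquad(x>0).
\]
By Fatou's lemma,
\begin{equation}\label{int}
\liminf\frac{(1+2a)N(G)}{t_m}\ge\int_0^\infty\{q-\beta(1\vee x)^{d/2}\}_+\dd x
=\frac d{d+2}\big(q^{1+2/d}\beta^{-2/d}-\beta\big).
\end{equation}
The right side is positive, which proves (c).

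Now let $a=0$ and $0<x<\beta^{-2/d}$. Choose $u\in(\beta,1)$ with $x<u^{-2/d}$. The last part of Lemma \ref{l3} proves the claim about tests satisfying \eqref{exc}. The band rule is such a test by Theorem \ref{t1}. With Step 1, this gives the second limit in \eqref{main}.

\paragraph{Step 3: attaining \eqref{int} when $a=0$.}
We use the randomized form of Markov's inequality (Ramdas and Manole, 2023). If $Y\ge0$ is independent of a uniform variable $U$, then
\begin{equation}\label{markov}
E\{Y\one(UY\le c)\}\le c\qquad(c>0).
\end{equation}
Fix $0<\epsilon<(\alpha\wedge\beta)/2$ and a bounded interval $I$ with $1-\Phi(I)<\epsilon\pi_1$. Let $k=\lceil\sqrt{t_m}\rceil$. Let $\mathbf D^*$ accept exactly when $Z_k^i\in I$, and write $FNP^*$ for its FNP. Put
\[
\hat u_n=\{\hat F_k(I)-p_n^-\Phi_k^-(I)+2\eta\}/\hat F_k(I),
\]
with $\hat u_n=1$ if the denominator vanishes. By \eqref{cover} and \eqref{VW}, $FNP^*\le\hat u_n$ on $\mathcal A$ for all $n\le\bar n$. Draw $U$ independently of the data and proceed as follows.
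\begin{enumerate}
\item If $(1-U)p_k^+\le\alpha-2\epsilon$, stop at $k$ and reject everything.
\item Otherwise, provided $\hat v_k(I)\le\epsilon\{1-\hat F_k(I)\}$, stop at the first $n\in[k,\bar n)$ with $U\hat u_n\le\beta-\epsilon$, and report $\mathbf D^*$.
\item In all remaining cases, use Step 3 of Algorithm 1.
\end{enumerate}
Fix $\bmu$ and consider the contributions of $\mathcal A$ to the error rates. By \eqref{cover} and \eqref{markov}, the first case contributes at most $\alpha-2\epsilon$ to the FDR and nothing to the FNR. The second contributes at most $\epsilon$ to the FDR. It contributes at most $\beta-\epsilon$ to the FNR, by \eqref{markov} with $Y=FNP^*$. The third contributes nothing. So the test belongs to $\Delta_\delta(\alpha,\beta)$ once $2\gamma\le\epsilon$.

Now work under $G$, with $n=\lceil xt_m\rceil$. On $\mathcal E_k\cap\mathcal E_n$ we have $p_k^+\to\pi_0$ and $\hat F_k(I)\to\pi_0\Phi(I)$, so the proviso holds for large $m$. By \eqref{up} and $p_n^-\ge0$, also $\hat u_n\le(1\vee x)^{-d/2}+o(1)$. On this event, $T>n$ therefore requires
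\[
(\beta-\epsilon)(1\vee x)^{d/2}-o(1)<U<1-(\alpha-2\epsilon)/\pi_0+o(1).
\]
This is impossible for a large fixed $x=x_1$, so $E_G(T-\lceil x_1t_m\rceil)_+\le\bar n\cdot2\gamma/(3\bar n)\to0$. Integrating the tail probabilities over $0<x<x_1$ gives
\[
\limsup\frac{E_G(T)}{t_m}\le\int_0^\infty\Big\{1-\frac{\alpha-2\epsilon}{\pi_0}-(\beta-\epsilon)(1\vee x)^{d/2}\Big\}_+\dd x .
\]
Letting $\epsilon\downarrow0$ proves the first limit in \eqref{main}. \qed

\section{Proof of Theorem 4}

Part (d) follows from Theorem \ref{t2}, whose part (b) applies with every $\kappa$. Let $\ell=\log(1/\delta)$, $r_0=\min_{\mathcal S}|\mu|$ and $r_1=\max_{\mathcal S}|\mu|$. Write $\gr(z)$ for the Green function and $\|\cdot\|_{\mathcal S}$ for the supremum norm on $\mathcal S$. We use three classical facts; for the first two see Ransford (1995, Section 5.5).
\begin{itemize}
\item A polynomial $P$ of degree at most $k$ satisfies $|P(z)|\le e^{k\gr(z)}\|P\|_{\mathcal S}$ (Bernstein--Walsh).
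\item The Fekete polynomial $P_j$ has its $j$ zeros in $\mathcal S$. Normalized by $P_j(0)=1$, it satisfies $\|P_j\|_{\mathcal S}=e^{-j(\gr+o(1))}$ as $j\to\infty$.
\item A polynomial $P$ of degree at most $k$, with $k\ge1$, satisfies $\|P\|_{\mathcal S}\le Ck^2\|P\|_{L^1(\mathcal S)}$ (Nikolskii).
\end{itemize}

\paragraph{Upper bounds.}
For (a) and (b), let $j=\lceil(1+\epsilon)\ell/\gr\rceil$, $1\le n\le j$ and $s=\sqrt{n/j}$. Take $K(\mu)=P_j(\mu)^2\sinc^{2j+4}(s\mu)$. Its type is $\Omega=(2j+4)s$, so $\Omega^2/n=O(j)$. We have $B\le r_1^2\delta^{-2}\|P_j\|_{\mathcal S}^2\to0$. The bound $|P_j(\mu)|\le(1+|\mu|/r_0)^j$ gives $M\to1$ and $K(\mu)\le(C/s)^{2j}\sinc^4(s\mu)$. Since $\delta^{-2}=e^{O(j)}$,
\[
S\le\eta\,e^{O(j)}(j/n)^{j+1}.
\]
In (a) take $n=n_0$ and $b=0$. In (b) take $n=\lceil(\log m)^b\rceil$ with $1-1/\Lambda<b<1$. In both cases
\[
\log S\le\tfrac12\{(1+\epsilon)\Lambda(1-b)-1+o(1)\}\log m\to-\infty
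\]
for small $\epsilon$, and Lemmas \ref{l1} and \ref{l2} apply.

For (c), take $K(\mu)=\sinc^{2j}(e\mu/r_0)$ with $j=\lceil\log m\rceil$. Then $M=1$, $B\le C\delta^{-2}m^{-2}\to0$ and $\Omega=O(\log m)$. Also $S\le m^{2a-1/2+o(1)}e^{\Omega^2/(2n)}$, which tends to zero when $n$ is a large multiple of $\log m$.

\paragraph{Lower bounds.}
We match moments by duality, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Let $k=\lfloor2\ell/(\gr+2\epsilon)\rfloor$, and choose a fixed disc about zero on which $\gr(z)\le\gr+\epsilon$. By Cauchy's estimate and the facts above, every real polynomial $P$ of degree at most $k$ satisfies
\[
\Big|\int P\dd(\pt_{\pm\delta}-\pt_0)\Big|\le\frac{\delta^2}2\sup_{|\mu|\le\delta}|P''|
\le C\delta^2k^2e^{k(\gr+\epsilon)}\|P\|_{L^1(\mathcal S)}=o(1)\|P\|_{L^1(\mathcal S)}.
\]
By the Hahn--Banach theorem, there is a function $\psi$ on $\mathcal S$ with $\|\psi\|_\infty\to0$ such that
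\[
\sigma=\pi_0(\pt_{\pm\delta}-\pt_0-\psi\dd\mu)
\]
annihilates these polynomials. By Assumption \ref{a3}, $H=G+\sigma$ is a prior for large $m$. It satisfies the conditions of Lemma \ref{l3} with $u=1$. If $er_1^2n/k\le1/2$, then \eqref{chi} gives
\[
\zeta^2\le Cm\sum_{j>k}\frac{(r_1^2n)^j}{j!}\le Cm\Big(\frac{er_1^2n}k\Big)^k .
\]
In (b), this tends to zero for $n=\lfloor(\log m)^b\rfloor$ with $0<b<1-1/\Lambda$ and $\epsilon$ small. In (c) we have $k\asymp\log m$, and it tends to zero for $n=\lfloor c\log m\rfloor$ with $c$ small. In both cases Lemma \ref{l3} gives $N(G)\ge(q-\beta-o(1))n$. \qed

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{l1}]
We use band-limited deconvolution, as in Jin (2008). Let $\chi$ be real and integrable on $\RR$, and entire of exponential type at most $\Omega$. Bernstein's inequality (Boas, 1954, Chapter 11) gives $\|\chi^{(j)}\|_1\le\Omega^j\|\chi\|_1$. Hence the series
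\[
\psi=\sum_{j\ge0}\frac{(-1)^j\chi^{(2j)}}{(2n)^jj!}
\]
and its derivative converge in $L^1$, with $\|\psi'\|_1\le\Omega e^{\Omega^2/(2n)}\|\chi\|_1$. The Fourier transform of $\psi$ is $e^{\omega^2/(2n)}\hat\chi(\omega)$, so $E_{\bmu}\psi(Z_n^i/\sqrt n)=\chi(\mu_i)$.

On $\mathcal E_n$ we have $G\in\mathcal C_n$, and $\|F_{H,n}-F_{G,n}\|_\infty\le2\eta$ for every $H\in\mathcal C_n$. Integration by parts gives
\begin{equation}\label{dec}
\Big|\int\chi\dd(H-G)\Big|\le2\eta\,\Omega\,e^{\Omega^2/(2n)}\|\chi\|_1\qquad(H\in\mathcal C_n).
\end{equation}
First take $\chi(\mu)=\sinc^2(\Omega\mu/2)$ with $\Omega$ fixed. Then $\pi_0\le p_n^+\le\int\chi\dd G+O(\eta)$, and $\int\chi\dd G\to\pi_0$ as $\Omega\to\infty$. This proves the first claim.

Next take $\chi=(1-\mu^2/\delta^2)K$. Then $\chi\le M\one(|\mu|<\delta)$ and $\int\chi\dd G\ge\pi_0-B$. The second claim follows from \eqref{dec}.
\end{proof}

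\begin{proof}[Proof of Lemma \ref{l2}]
Since $\hat T\le\bar n$ and $\bar n\PP_G(\mathcal E_n^c)\to0$, it suffices to show that $\hat T\le n$ on $\mathcal E_n$ for large $m$, where $n=n_0$ in (i). Note that $n<\bar n$ eventually and that $\Phi_n^-(I)\ge\Phi(I)-\sqrt n\delta$.

(i) Take $I$ from \eqref{n0}. By continuity its endpoints may be taken rational. On $\mathcal E_{n_0}$, $\hat v_{n_0}(I)$ and $\hat w_{n_0}(I)$ exceed the left sides in \eqref{n0} by at most $o(1)$. Those inequalities are strict, so the stopping condition holds for large $m$.

(ii) Fix $I$ with rational endpoints and $1-\Phi(I)<\alpha\pi_1/2$. Choose $n_1$ so that, for $n\ge n_1$,
\[
0\le F_{G,n}(I)-\pi_0\Phi(I)\le\tfrac12\min\{\pi_1,(\beta-u)\pi_0\Phi(I)\}.
\]
On $\mathcal E_n$, up to $o(1)$ terms, $\hat v_n(I)\le1-\Phi(I)$ and $1-\hat F_n(I)\ge\pi_1/2$. Likewise $\hat w_n(I)\le\frac12(\beta+u)\pi_0\Phi(I)$ and $\hat F_n(I)\ge\pi_0\Phi(I)$. The stopping condition follows.
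\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
Work under $H$, and condition on the randomization and on the data up to a time $t\le n$. The $\mu_i$ are then independent. With $s=\sqrt tZ_t^i$, the likelihood of $\mu_i$ is proportional to $e^{\mu s-t\mu^2/2}$. Its average over $\mu=\pm\delta$ is at least $e^{-n\delta^2/2}\cosh(\delta s)$. It is at most $\cosh(\delta s)$ at zero, and at most $2\cosh(\delta s)$ on $(-\delta,\delta)$. So the posterior probability of $|\mu_i|\ge\delta$ is at least $u-o(1)$, uniformly in $i$, $t$ and the data. Summing over the events $\{T=t\}$ gives
\[
E_H(FNP)\ge u\,\PP_H(T\le n,R<m)-o(1).
\]
By sufficiency and the Hellinger bound for product measures, the laws of the data up to time $n$ under $G$ and $H$ differ by at most $\zeta$ in total variation. This proves \eqref{hide}.

Under $G$, $|J_0|/m\to\pi_0$ in mean. FDR control thus gives $\alpha\ge\pi_0\PP_G(R=m)-o(1)$. Together with \eqref{hide} and $E_H(FNP)\le\beta$, this proves the second claim.

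Finally assume \eqref{exc}, $u>\beta$ and $\zeta\to0$, and put $c=(\pi_0-\alpha)/2$. Since $FDP\ge\{|J_0|-(m-R)\}/m$, we have $\PP_G(m-R\ge cm)\to1$. The posterior bound and Hoeffding's inequality give
\[
\PP_H(T\le n,\ m-R\ge cm,\ FNP\le\beta)\to0.
\]
By \eqref{exc}, $\PP_H(T\le n,\ m-R\ge cm)\to0$. The same then holds under $G$, so $\PP_G(T\le n)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
Gaussian quadrature is a standard source of priors with matching moments (Wu and Yang, 2020). Here we use a rule with a node prescribed at the margin, and then localize it with a Gaussian window. Call a quantity \emph{negligible} if it is $O(m^{-C})$ for every $C$, and write $\|\cdot\|$ for the total variation norm of a measure.

Choose $\theta>\sqrt x$ and $\epsilon>0$ such that $A:=ug_0\{(1+\epsilon)\theta\}^d<g_0$. This is possible because $x<u^{-2/d}$. Put
\[
\Omega=\theta\Omega_*,\qquad r=\log m,\qquad l=\lceil(1+\epsilon)\Omega r/4\rceil,\qquad b=\kappa/2.
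\]

\emph{Step 1: quadrature.}
Let $\nu(\mathrm dy)=A(y-\delta^2)^b\dd y$ on $[\delta^2,r^2]$. Its Gauss--Radau rule has nodes $\delta^2=y_0<y_1<\dots<y_l<r^2$ and positive weights $\lambda_0,\dots,\lambda_l$, and is exact for polynomials of degree at most $2l$. Moreover, $1/\lambda_0$ is the sum of squares at $y_0$ of the orthonormal polynomials of degree at most $l$ (Gautschi, 2004). For the Jacobi weight $y^b$ on $[0,1]$, that sum at zero telescopes:
\[
\sum_{j=0}^l(2j+b+1)\binom{j+b}j^2=(b+1)\binom{l+b+1}l^2 .
\]
Rescaling, and using $b+1=d/2$ and $\binom{l+b+1}l\sim l^{d/2}/\Gamma(d/2+1)$, we get
\begin{equation}\label{weight}
\lambda_0=\frac{A(r^2-\delta^2)^{b+1}}{(b+1)\binom{l+b+1}l^2}
\sim\frac{Ac_d}{\{(1+\epsilon)\Omega\}^d}=u\pi_0\delta^2.
\end{equation}
Define the symmetric measures
\[
w_0=\int y^{-1}\pt_{\pm\sqrt y}\,\nu(\mathrm dy),\qquad
Q=\sum_{j=0}^l\frac{\lambda_j}{y_j}\pt_{\pm\sqrt{y_j}},\qquad
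\sigma=Q-w_0-s\,\pt_0,
\]
where $s=\|Q\|-\|w_0\|$. The measure $w_0$ has density at most $A|\mu|^{\kappa-1}$. The measure $\sigma$ annihilates constants by the choice of $s$, odd powers by symmetry, and $\mu^{2j}$ for $1\le j\le2l+1$ by exactness of the rule.

We claim that
\begin{equation}\label{atom}
s\le\lambda_0/\delta^2.
\end{equation}
The function $\varphi(y)=1/\{y(y-y_0)\}$ has positive even derivatives on $(y_0,\infty)$. Its Hermite interpolant $P$ of degree at most $2l-1$, with double nodes $y_1,\dots,y_l$, therefore satisfies $P\le\varphi$ there. Applying the rule to $(y-y_0)P(y)$ gives
\[
\sum_{j\ge1}\frac{\lambda_j}{y_j}=\int(y-y_0)P\dd\nu\le\int y^{-1}\dd\nu=\|w_0\|,
\]
which is \eqref{atom}. It also follows that $\|\sigma\|=O(r^\kappa)$.

\emph{Step 2: the low frequencies of $\sigma$.}
Let $|\omega|\le\Omega$ and $v>0$. On the Bernstein ellipse with parameter $e^v$, the function $e^{i\omega rz}$ is bounded by $e^{\Omega r\sinh v}$. On $[-1,1]$ it is therefore within $2(e^v-1)^{-1}e^{\Omega r\sinh v-4lv}$ of a polynomial of degree $4l$ (Trefethen, 2013, Theorem 8.2). For a small fixed $v$, this error is $O(e^{-c\Omega r})$. Since $r=\log m$ and $\Omega\to\infty$,
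\begin{equation}\label{gap}
\sup_{|\omega|\le\Omega}|\hat\sigma(\omega)|\ \text{ is negligible},\qquad
\text{where }\hat\sigma(\omega)=\int e^{i\omega\mu}\dd\sigma.
\end{equation}

\emph{Step 3: the prior.}
Let $\tau^2=\sqrt{t_m}$ if \eqref{tail} holds, and $\tau^2=\sqrt{t_m\log m}$ otherwise. In both cases $\tau\to\infty$, $\tau^2=o(t_m)$ and $\tau\delta\to0$. Put
\[
W(\mu)=e^{-\tau^2\mu^2/2},\qquad w(\mathrm d\mu)=A|\mu|^{\kappa-1}W(\mu)\dd\mu .
\]
Then $Ww_0\le w$ and $\|w\|\to0$. Since $A<g_0$, we have $w\le G$ on a fixed neighborhood of zero. Under \eqref{tail}, $w\le G$ everywhere for large $m$, and we set $w'=0$. Otherwise let $w'$ be the restriction of $w$ to the complement of that neighborhood. Its mass is negligible, because then $\tau^2/\log m\to\infty$. In both cases $w\le G+w'$.

By \eqref{weight} and \eqref{atom}, $s<\pi_0$ for large $m$. Hence
\[
\tilde H=G+w'+W\sigma
\]
is a nonnegative measure. With $\xi\sim N(0,1)$ we have $\int W\dd\sigma=E\hat\sigma(\tau\xi)$. This is negligible, by \eqref{gap} and because $\Omega^2/(\tau^2\log m)\to\infty$. Thus $\|\tilde H\|-1$ is negligible. Let $H=\tilde H/\|\tilde H\|$.

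Each of the points $\pm\delta$ has $\tilde H$-mass at least $W(\delta)\lambda_0/(2\delta^2)$, which tends to $u\pi_0/2$. Also
\[
s=\int W\dd Q-\int W\dd w_0-\int W\dd\sigma\ge u\pi_0-o(1),
\]
so $H(\{0\})\le(1-u)\pi_0+o(1)$. Finally, $\tilde H(0<|\mu|<\delta)=G(0<|\mu|<\delta)\to0$. The mass conditions of Lemma \ref{l3} therefore hold.

\emph{Step 4: the Hellinger distance.}
The measures $G$ and $G+w'$ differ negligibly in total variation, as do $\tilde H$ and $H$. Since $\hel^2$ is at most the $L^1$ distance, the triangle inequality reduces the problem to bounding
\begin{equation}\label{last}
\hel^2(f_{\tilde H,n},f_{G+w',n})\le\int\frac{f_{W\sigma,n}^2}{f_{w,n}}\dd z .
\end{equation}
Put $n'=n+\tau^2\sim n$ and $z'=z\sqrt{n/n'}$. Completing the square gives
\[
\phi(z-\sqrt n\mu)W(\mu)=e^{-\tau^2z^2/(2n')}\phi(z'-\sqrt{n'}\mu).
\]
Hence $f_{W\sigma,n}(z)=e^{-\tau^2z^2/(2n')}f_{\sigma,n'}(z')$, and
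\[
f_{w,n}(z)=e^{-\tau^2z^2/(2n')}A(n')^{-\kappa/2}E|z'+\xi|^{\kappa-1}
\ge\frac{c\,e^{-\tau^2z^2/(2n')}}{(n')^{\kappa/2}(1+|z|)}.
\]
Since $1\le\tau^2\le n'$, the right side of \eqref{last} is at most $C(n')^{d/2}\|f_{\sigma,n'}\|_\infty^2$. By Fourier inversion and \eqref{gap},
\[
\|f_{\sigma,n'}\|_\infty\le\frac1{2\pi}\int|\hat\sigma(\sqrt{n'}t)|e^{-t^2/2}\dd t
\le Cr^\kappa e^{-\Omega^2/(2n')}+\text{a negligible term}.
\]
Now $(n')^{d/2}\le C\delta^{-2}=m^{2a+o(1)}$ and $\Omega^2/n'\sim(1+2a)(\theta^2/x)\log m$. Because $\theta^2>x$,
\[
\zeta^2\le m^{(1+2a)(1-\theta^2/x)+o(1)}+o(1)\to0 .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartroff, J. and Song, J. (2020). Sequential tests of multiple hypotheses controlling false discovery and nondiscovery rates. \emph{Sequential Anal.} 39, 65--91.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

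Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Brennan, J., Korlakai Vinayak, R. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. \emph{Proc. ICML}. arXiv:2002.07297.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.

De, S. K. and Baron, M. (2012). Sequential Bonferroni methods for multiple hypothesis testing with strong control of family-wise error rates I and II. \emph{Sequential Anal.} 31, 238--262.

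Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

Gautschi, W. (2004). \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press.

Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{J. R. Stat. Soc. B} 64, 499--517.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.

He, X. and Bartroff, J. (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. \emph{J. Statist. Plann. Inference} 210, 87--99.

Holt, J. J. and Vaaler, J. D. (1996). The Beurling--Selberg extremal functions for a ball in Euclidean space. \emph{Duke Math. J.} 83, 203--248.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.

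Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

\emph{Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates} (2026). arXiv:2612.13478.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

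Roy, R., De, S. K. and Bhandari, S. K. (2023). Large-scale adaptive multiple testing for sequential data controlling false discovery and nondiscovery rates. arXiv:2306.05315.

Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error control: an asymptotic optimality theory. \emph{Ann. Statist.} 47, 1776--1803.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102, 901--912.

Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\endgroup
\end{document}
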